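# The cost of scheduled recurrence in algorithmic thermodynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** To leave room for Poincaré recurrence, the algorithmic second law of Ebtekar and Hutter lets entropy fall over a duration $t$ by as much as the description complexity $K(t)$. We ask what a system must dissipate in order to use this allowance. For computable, time-homogeneous, nonexplosive Markov jump processes with a stationary measure, we prove that $K(t)$ can be replaced by half the logarithm of the trajectory's housekeeping entropy production, or of its number of jumps. The bound holds from every state and at every real duration, up to doubly logarithmic terms and the complexity of the dynamical law. Thus, under detailed balance, the second law needs no time-dependent term. Without detailed balance, a mean decrease of $b$ bits at a prescribed time requires a housekeeping entropy production of $4^b/\mathrm{poly}(b)$, for fixed dynamics and large $b$. For general discrete-time chains, the coefficient $1/2$ becomes $1$. For independent finite jump processes, each with cycle affinities at most $\mathcal A$, $K(t)$ can also be replaced by $\log(1+\mathcal A)$. All three coefficients are optimal.

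## I. Introduction

A bounded isolated system eventually revisits its low-entropy states, and any exact statement of the second law must allow for this. Ebtekar and Hutter [1] give such a statement for Gács' algorithmic entropy [2],
$$S_\pi(x):=K(x)+\log\pi(x).$$
Here, $K(x)$ is the description complexity of the coarse-grained state $x$, and $\pi$ is a stationary measure. Denote the **entropy drop** over a duration $t$ by
$$D_t:=S_\pi(X_0)-S_\pi(X_t).$$
For simply describable Markovian dynamics and rational $t$, they prove [1, Corollary 4] that with probability greater than $1-\delta$, up to an additive constant,
$$D_t\stackrel{+}{<}K(t)+\log\frac1\delta. \tag{1}$$

The two terms cover different events. The second covers drops that happen by chance. The first covers drops that are nearly certain, provided we look at the right moment. For example, a counter that runs down from an incompressible integer $t$ has lost about $\log t$ bits at time $t$. We call such a drop **scheduled**.

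This counter is a perfect clock, as is the long deterministic cycle that justifies $K(t)$ in [1]. Thermal clocks are noisy, and they dissipate energy as they run. So we ask: *what must a system dissipate in order to use the term $K(t)$?*

We answer this for computable time-homogeneous Markov processes. Let $\Xi_t$ be the smaller of two quantities on the realized trajectory: the number of jumps, and the positive part of the housekeeping entropy production. Our main result (Corollary 5) is that for fixed dynamics, from every state and for every duration, with probability greater than $1-\delta$,
$$D_t\stackrel{+}{<}\gamma\log(1+\Xi_t)+\log\frac1\delta+10\log\log\frac{4+\Xi_t}{\delta}. \tag{2}$$
The coefficient is $\gamma=1/2$ for nonexplosive jump processes, and $\gamma=1$ for general discrete-time chains. Neither value can be lowered.

Under detailed balance, $\Xi_t=0$, so (2) does not depend on the duration at all. Recurrences still occur, but even an observer who knows the initial state, and can solve the halting problem, cannot name a time at which a large drop is likely. For jump processes with bounded total rates, (2) halves the leading term of (1) at incompressible integer durations. It also removes the restriction to rational durations.

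*Article outline.* Section II discusses earlier work, and Section III fixes notation. Section IV bounds the measure of the states that can reach a target on schedule, and converts this bound into second laws. Section V shows by examples that the coefficients are optimal. Section VI discusses limitations. The appendices contain the analytic part of the proof: a quantitative maximal ergodic inequality, and a way of discounting trajectories that makes it applicable to all of our processes.

## II. Background

Inequality (1) comes from Levin's conservation of randomness [3], applied to the transition matrix for duration $t$. The term $K(t)$ pays for describing that matrix. Related terms appear in the deterministic settings of Zurek [4] and Janzing, Chaves and Schölkopf [5]. Since this method treats one duration at a time, it does not distinguish a clock from a system that cannot keep time.

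The cost of keeping time is the subject of thermodynamic and kinetic uncertainty relations [6–8]. They bound the squared precision of a current by the entropy production or the number of jumps, and they weaken in discrete time [9]. Ohga, Ito and Kolchinsky [10] bound the asymmetry of correlations by the cycle affinity. These results suggest the exponents found here, and [1] proposes looking for algorithmic uncertainty relations. However, they concern moments of prescribed observables. We need to control all initial states at once, each with its own observation time.

This calls for a maximal inequality. Stein [11] and Rota [12] proved such inequalities for reversible dynamics, and Ornstein [13] showed that they fail at the $L^1$ endpoint. Le Merdy and Xu [14] treat positive analytic contractions on $L^p$ for $p>1$, with unspecified constants that depend on the operator. Maximal inequalities have also been used to build randomness tests, in effective versions of Birkhoff's theorem [15].

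The detailed balance case of (2) could be deduced from Rota's theorem and our Lemma 3. The general case needs two further steps. First, our bound on $D_t$ is the logarithm of the constant in the maximal inequality, so we need that constant's optimal growth. Appendix A obtains it by refining Stein's comparison of powers with ergodic averages. Second, a general process has no useful analyticity. Appendix B creates it, by discounting each trajectory at the rate at which it violates detailed balance. This is a counterpart of the familiar device of absorbing a drift term into a potential quadratic in the drift [16].

## III. Preliminaries

We write $\log$ for the binary logarithm, and $a_+:=\max(a,0)$. Following [1], the symbols $\stackrel{+}{<}$ and $\stackrel{\times}{<}$ hide additive and multiplicative constants. These depend at most on the universal computer, and not on the process. Probabilities and expectations given $X_0=x$ are written $\Pr_x$ and $\langle\cdot\rangle_x$. Norms and inner products are weighted by $\pi$; for instance, $(f,g):=\sum_x\pi(x)\overline{f(x)}g(x)$.

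### A. Markov processes

A **process** is a time-homogeneous Markov process on a countable set $\mathcal X$, given by a matrix $R$, together with a measure $\pi:\mathcal X\to(0,\infty)$ that need not be normalizable.

In discrete time, $R(y,x)$ is the probability of a step from $x$ to $y$. In continuous time, it is the jump rate, with $R(x,x)=0$, and we assume the process is nonexplosive. In both cases, $\lambda(x):=\sum_yR(y,x)$ is finite. We require $\pi$ to be stationary, in the sense that the dual matrix $\widetilde R(y,x):=R(x,y)\pi(y)/\pi(x)$ satisfies
$$\sum_y\widetilde R(y,x)=\lambda(x). \tag{3}$$

Detailed balance means $R=\widetilde R$. A discrete-time chain is **lazy** if $R(x,x)\ge1/2$ for all $x$. We set
$$\gamma:=\begin{cases}1/2&\text{in continuous time, and for lazy chains,}\\1&\text{for all other discrete-time chains.}\end{cases}$$

In continuous time, the generator is $Lf(x):=\sum_yR(y,x)(f(y)-f(x))$. Its **asymmetry** $\chi$, also known as the sector constant, is the least number such that
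$$|\mathrm{Im}(f,Lf)|\le\chi\,|\mathrm{Re}(f,Lf)| \tag{4}$$
for all finitely supported complex $f$. If there is none, $\chi:=\infty$.

### B. Measures of irreversibility

Let $N_t$ count the changes of state up to time $t$. The **housekeeping entropy production**, also called adiabatic [17], is a sum over these transitions:
$$\Sigma_t:=\sum_{x\to y}\ln\frac{R(y,x)}{\widetilde R(y,x)}\in(-\infty,\infty].$$
For a driven isothermal system with steady state $\pi$, local detailed balance, and no odd variables such as momenta, $k_BT\,\Sigma_t$ is the housekeeping heat. In general, $\Sigma_t$ is the log-likelihood ratio between the dynamics and their dual. We put
$$\Xi_t:=\min\{N_t,\,(\Sigma_t)_+\}.$$

The proofs use a more convenient quantity, akin to the pseudo-entropy production [18]. Define the **imbalance** of a state by
$$\eta(x):=\sum_{y:\,R(y,x)>0}\frac{\big(R(y,x)-\widetilde R(y,x)\big)_+^2}{R(y,x)}\;\le\;\sum_{y\ne x}R(y,x). \tag{5}$$
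Its accumulated value $\Lambda_t$ is $\sum_{s<t}\eta(X_s)$ in discrete time, and $\int_0^t\eta(X_s)\,ds$ in continuous time. It is rarely much larger than $\Xi_t$.

**Lemma 1.** *For every process, state $x$, and duration $t$,*
$$\big\langle e^{\Lambda_t/8-\Sigma_t/2}\big\rangle_x\le1,\qquad\big\langle e^{\Lambda_t/8-N_t/2}\big\rangle_x\le1.$$

*Proof.* Let $a(y,x)\ge0$ be such that $\beta(x):=\sum_yR(y,x)(1-a(y,x))$ is finite. Multiply the factors $a(y,x)$ over all transitions up to time $t$, and multiply the result by the exponential of the accumulated value of $\beta$. This product has mean at most $1$. In discrete time, that follows by induction from $(1-\beta)e^\beta\le1$. In continuous time, the product is the likelihood ratio of the rates $aR$ against the rates $R$.

First take $a=(\widetilde R/R)^{1/2}$ wherever $R>0$. By (3), and the inequality $(u-v)^2/u\le4(\sqrt u-\sqrt v)^2$ for $u>v\ge0$,
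$$\beta(x)=\frac12\sum_y\Big(R(y,x)^{1/2}-\widetilde R(y,x)^{1/2}\Big)^2\ge\frac{\eta(x)}8.$$
This gives the first claim. For the second, take $a=e^{-1/2}$ off the diagonal and $a=1$ on it. Then (5) gives $\beta\ge(1-e^{-1/2})\eta\ge\eta/8$. ∎

### C. Algorithmic information theory

Let $K$ denote prefix complexity, and identify states with binary strings. A **program** $p$ for a process specifies whether time is discrete, decides membership in $\mathcal X$, and computes $\pi$, $R$ and $\lambda$ to any requested precision. It does not contain a duration. A process is **computable** if it has a program.

Besides subadditivity of $K$ and the bound $K(n)\stackrel{+}{<}2\log n$ for $n\ge1$, we use three standard facts [19].

1. Kraft's inequality: $\sum_x2^{-K(x)}\le1$.
2. Every interval $[2^n,2^{n+1})$ contains an integer $j$ with $K(j)\stackrel{+}{>}n+K(n)$.
3. The coding theorem: fix a lower semicomputable function $\nu(x\mid z)\ge0$. For every $z$ with $\sum_x\nu(x\mid z)\le1$,
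$$K(x)\stackrel{+}{<}K(z)+\log\frac1{\nu(x\mid z)}. \tag{6}$$

In the last fact, the sum may exceed $1$ for other values of $z$, since their enumerations can be stopped before it does.

## IV. Theoretical analysis

### A. Reaching a target on schedule

Consider a target set $A\subset\mathcal X$. For one fixed $t$, stationarity implies that the states with $\Pr_x(X_t\in A)>2^{-k}$ have measure at most $2^k\pi(A)$. If each state may choose its own $t$, there is no such bound, since every positive state of a counter reaches zero. We show that a bound survives when trajectories are charged for their imbalance.

Given a budget $m\in[2,\infty]$, define the **discount** in discrete and continuous time, respectively, by
$$W^m_t:=\prod_{s<t}\Big(1-\frac{\eta(X_s)}m\Big),\qquad W^m_t:=e^{-\Lambda_t/m}.$$
In particular, $W_t^\infty=1$. Since $1-u\ge4^{-u}$ for $0\le u\le1/2$,
$$\Lambda_t\le m\implies W_t^m\ge1/4. \tag{7}$$
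The **basin** of $A$ is
$$B_{m,k}(A):=\Big\{x:\ \big\langle W_t^m\,\mathbf 1_A(X_t)\big\rangle_x>2^{-k}\text{ for some }t\ge0\Big\}.$$

**Theorem 2 (Size of basins).** *For every process, set $A\subset\mathcal X$, integer $k\ge1$, and finite $m\ge2$,*
$$\pi(B_{m,k}(A))\stackrel{\times}{<}m^\gamma\,k^32^k\,\pi(A). \tag{8}$$
*In continuous time, if $\chi<\infty$, then also*
$$\pi(B_{\infty,k}(A))\stackrel{\times}{<}(1+\chi)\,k^32^k\,\pi(A). \tag{9}$$

The proof occupies Appendices A and B. It makes no use of computability.

### B. From basins to entropies

Low-entropy states form a set of small measure, so their basin is also small. A computer can enumerate this basin by searching over all durations, without being told the right one. Hence, the states in the basin have low entropy too.

**Lemma 3.** *There is a constant $c$ with the following property. Consider a process with program $p$, a budget $m\in\{2,3,\ldots,\infty\}$, and integers $k,b\ge1$, such that $\pi(B_{m,k}(A))\le2^b\pi(A)$ for all $A$. Then, for all $x$ and $t$,*
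$$\Big\langle W_t^m\,\mathbf 1\big\{D_t>b+K(p,m,k,b)+c\big\}\Big\rangle_x\le2^{-k}.$$

*Proof.* Write $z:=(p,m,k,b)$. For $j\in\mathbb Z$, let $A_j:=\{y:S_\pi(y)<j\}$ and $B_j:=B_{m,k}(A_j)$. By Kraft's inequality,
$$\sum_j2^{-j}\pi(A_j)=\sum_y\pi(y)\sum_{j>S_\pi(y)}2^{-j}\le2\sum_y2^{-K(y)}\le2. \tag{10}$$

We claim that $B_j$ can be enumerated from $(z,j)$. This is true of $A_j$, because $K$ is upper semicomputable. The imbalance $\eta$ is computable from $p$: each term of (5) is a computable Lipschitz function of $R(y,x)$ and $\widetilde R(y,x)$, and the series is dominated by one with the computable sum $\lambda(x)$.

Now take a finite set $F\subset\mathcal X$, a subset $A'\subset A_j\cap F$, and a rational duration $t$. The quantity
$$\big\langle W_t^m\,\mathbf 1_{A'}(X_t)\,\mathbf 1\{X_s\in F\text{ for all }s\le t\}\big\rangle_x$$
is computable, through a power or an exponential of a finite matrix. By nonexplosion and the continuity of matrix exponentials, $x\in B_j$ exactly when one of these quantities exceeds $2^{-k}$. This proves the claim.

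Therefore, the function
$$\nu(x\mid z):=2^{-b-1}\pi(x)\sum_j2^{-j}\,\mathbf 1_{B_j}(x)$$
is lower semicomputable. By the hypothesis and (10), it sums to at most $1$. So (6) provides a constant $c_0$ such that
$$x\in B_j\implies S_\pi(x)\le j+b',\qquad b':=b+K(z)+c_0.$$

Given $x$, let $j$ be the largest integer strictly below $S_\pi(x)-b'$. Then $x\notin B_j$, which means that $\langle W_t^m\mathbf 1_{A_j}(X_t)\rangle_x\le2^{-k}$ for every $t$. Finally, $D_t>b'+1$ implies $S_\pi(X_t)<j$, that is, $X_t\in A_j$. ∎

**Theorem 4.** *There is a constant $c$ such that, for every process with program $p$, every state $x$ and duration $t$, and all integers $n,k\ge1$,*
$$\Pr\nolimits_x\Big(\Lambda_t\le2^n\ \text{ and }\ D_t>\gamma n+K(p,n)+k+5\log k+c\Big)\le2^{-k}. \tag{11}$$
*In continuous time, if $\chi\le2^n$, then also*
$$\Pr\nolimits_x\Big(D_t>n+K(p,n)+k+5\log k+c\Big)\le2^{-k}. \tag{12}$$

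*Proof.* By (8), Lemma 3 applies with $m=2^n$, with $k+2$ in place of $k$, and with
$$b=\lceil\gamma n\rceil+k+3\lceil\log k\rceil+c_1$$
for a fixed integer $c_1$. These parameters are computable from $n$, $k$, and one bit specifying $\gamma$. Hence,
$$K(p,m,k+2,b)\stackrel{+}{<}K(p,n)+2\log k.$$
By (7), removing the discount on the event $\Lambda_t\le2^n$ costs a factor of at most $4$. This proves (11). For (12), use (9), with $m=\infty$ and $b=n+k+3\lceil\log k\rceil+c_1$. ∎

### C. The second law

We now let the trajectory determine its own budget.

**Corollary 5 (Second law at all durations).** *Consider any process with program $p$, any initial state, and any duration $t$. For $0<\delta<1$, with probability greater than $1-\delta$,*
$$D_t\stackrel{+}{<}\gamma\log(1+\Xi_t)+\log\frac1\delta+10\log\log\frac{4+\Xi_t}\delta+K(p). \tag{13}$$
*Under detailed balance, this holds with $\Xi_t=0$.*

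*Proof.* Let $k:=\lceil\log(1/\delta)\rceil+2$ and $k_n:=k+\lceil2\log(n+1)\rceil$. Apply (11) to every pair $(n,k_n)$. The exceptional events have total probability less than $2^{-k}$.

By Lemma 1, $\langle e^{\Lambda_t/8-\Xi_t/2}\rangle\le2$. So $\Lambda_t\le4\Xi_t+8k$, except with probability at most $2e^{-k}$. All the exceptions together have probability less than $3\cdot2^{-k}<\delta$.

Outside them, $n:=\lceil\log(8k(1+\Xi_t))\rceil$ satisfies $\Lambda_t\le2^n$, and thus
$$D_t\stackrel{+}{<}\gamma n+K(p)+2\log n+k_n+5\log k_n.$$
Put $\ell:=\log((4+\Xi_t)/\delta)\ge2$. Each of $k$, $n$ and $k_n$ is at most a constant times $\ell$. Consequently,
$$\gamma n\stackrel{+}{<}\gamma\log(1+\Xi_t)+\log\ell,\qquad k_n\stackrel{+}{<}\log\frac1\delta+2\log\ell.$$
Substituting yields (13). ∎

By the Markov property, (13) applies equally to any interval $[s,s+t]$ and any initial distribution. Since it holds for every state and every duration, $t$ may also be an arbitrary function of $X_s$, computable or not. For simple durations such as $t=2^n$, (1) can still be the better bound. A union bound lets us use whichever is smaller.

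Next, we give fluctuation and mean versions. Define the increasing concave function
$$\varphi(\xi):=\gamma\log(1+\xi)+10\log\log(4+\xi).$$

**Corollary 6.** *In the same setting, for $0<\theta<1$,*
$$\Big\langle2^{\theta(D_t-\varphi(\Xi_t)-K(p))}\Big\rangle\stackrel{\times}{<}(1-\theta)^{-11}. \tag{14}$$
*Moreover,*
$$\big\langle(D_t)_+\big\rangle\stackrel{+}{<}\varphi\Big(\min\big\{\langle N_t\rangle,\ \langle\Sigma_t\rangle+2\big\}\Big)+K(p). \tag{15}$$

*Proof.* Let $Z:=D_t-\varphi(\Xi_t)-K(p)$. Setting $\delta=2^{-u}$ in (13) gives a constant $c$ with
$$\Pr\big(Z>c+u+10\log(1+u)\big)\le2^{-u}$$
for all integers $u\ge0$. Hence, $\langle2^{\theta Z}\rangle\stackrel{\times}{<}\sum_{u\ge0}(u+2)^{10}2^{-(1-\theta)u}$, which proves (14).

Taking $\theta=1/2$ shows that $\langle Z_+\rangle$ is bounded by a constant. Jensen's inequality gives $\langle\varphi(\Xi_t)\rangle\le\varphi(\langle\Xi_t\rangle)$. Finally, $(-\Sigma_t)_+\le2e^{-\Sigma_t/2}$, so Lemma 1 implies $\langle(\Sigma_t)_+\rangle\le\langle\Sigma_t\rangle+2$. ∎

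Inverting (15) answers our opening question. For a fixed computable jump process, a mean drop of $b\ge1$ bits requires
$$\langle\Sigma_t\rangle+6\ \ge\ c_p\,\frac{4^b}{b^{20}}, \tag{16}$$
where $c_p>0$ depends only on $K(p)$. Landauer erasure has a cost linear in $b$, but it offsets the fall in $K$ by a rise in $\log\pi$. Lowering their sum on schedule has an exponential cost.

### D. Bounded driving

A driven system accumulates housekeeping entropy production indefinitely, so (13) weakens with time. If the driving forces are bounded, there is also a bound that does not.

The **affinity** of a simple cycle of states is the natural logarithm of the product of its forward rates, divided by the product of its backward rates. Consider a finite jump process whose affinities are all at most $\mathcal A\ge0$. Ohga, Ito and Kolchinsky [10, Eqs. (3) and (6)] prove that all real $f,g$ satisfy
$$|(f,Lg)-(g,Lf)|\le\frac{\mathcal A}{3}\sqrt{(f,Lf)(g,Lg)},$$
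where we have weakened their denominator from $3.14\ldots$ to $3$. Taking $f$ and $g$ to be the real and imaginary parts of a complex function gives $\chi\le\mathcal A/6$.

**Corollary 7.** *Suppose a process with program $p$ consists of finitely many independent finite jump processes, each with affinities at most $\mathcal A$, and $\pi$ is the product of their stationary measures. From any state, for any duration and $0<\delta<1$, with probability greater than $1-\delta$,*
$$D_t\stackrel{+}{<}\log(1+\mathcal A)+\log\frac1\delta+7\log\log\frac{4+\mathcal A}\delta+K(p).$$

*Proof.* The joint generator is the sum of the subsystems' generators. With the other coordinates held fixed, each satisfies $|\mathrm{Im}(f,L_if)|\le-(\mathcal A/6)\,\mathrm{Re}(f,L_if)$. Summing over those coordinates and over $i$ gives $\chi\le\mathcal A/6$. Now apply (12), with $n=\lceil\log(2+\mathcal A)\rceil$ and $k=\lceil\log(1/\delta)\rceil+1$. ∎

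## V. Applications

We now test these bounds on explicit systems. In each, $\pi$ is the counting measure, so that $S_\pi=K$.

One simple code will be useful. Given a power of two $w$, we describe an integer $y$ by its sign, the quotient of $|y|$ by $w$ in unary, and the remainder in binary. This code is self-delimiting, with length at most
$$\log w+|y|/w+2. \tag{17}$$

### A. Noisy counters

Let a particle on $\mathbb Z$ jump right at rate $2$, and left at rate $1$. Then $\Sigma_t=(X_t-X_0)\ln2$. For any $n\ge1$, choose an integer $t\in[4^n,2\cdot4^n)$ with $K(t)\stackrel{+}{>}2n+K(n)$, and start at $X_0=-t$.

At time $t$, the position has mean $0$ and variance $3t$, so $\langle|X_t|\rangle<3\cdot2^n$. Describing first $n$, and then $X_t$ by (17) with $w=2^n$, gives
$$D_t\stackrel{+}{>}n-|X_t|/2^n.$$
By Markov's inequality, with probability at least $0.99$, we have both $D_t\stackrel{+}{>}n$ and $\Xi_t\stackrel{\times}{<}4^n$. **The coefficient $1/2$ in (13) is therefore optimal.** Furthermore, $\langle D_t\rangle\stackrel{+}{>}n$ while $\langle\Sigma_t\rangle=t\ln2$, so the base $4$ in (16) is optimal as well.

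In discrete time, let the particle step left with probability $2^{-n-8}$, and right otherwise. This chain has $K(p)=O(\log n)$. Choose $t\in[2^n,2^{n+1})$ with $K(t)\stackrel{+}{>}n$, and again start at $-t$. With probability greater than $0.99$, the first $t$ steps all go right. In that event,
$$D_t\stackrel{+}{>}n,\qquad N_t=t,\qquad\Sigma_t\le(n+8)t.$$
**The coefficient $1$ is therefore optimal in discrete time**, for either measure of cost. The difference arises because evenly spaced steps already provide a perfect clock.

### B. An unbiased walk

Let the particle jump each way at rate $1$, so that detailed balance holds. Start at $x\in[2^n,2^{n+1})$ with $K(x)\stackrel{+}{>}n+K(n)$, and wait for $t=x^2$. By the local central limit theorem, there is a constant $c>0$ such that, for large $n$, $X_t=0$ with probability at least $\delta:=c\,2^{-n}$. In that event,
$$D_t\stackrel{+}{>}\log\frac1\delta+K(n).$$

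Since $K(n)\ge\log n$ infinitely often, a bound that is uniform in time needs a term of order $\log\log(1/\delta)$, as (13) has. Also, $\langle2^{D_t}\rangle_x$ is at least a constant times $2^{K(n)}$, which is unbounded. Thus, the left-hand side of (14) has no uniform bound at $\theta=1$, even under detailed balance.

### C. A clock with many hands

Fix $d\ge1$, and set
$$M:=2^{2^d},\qquad r_i:=M^{2^{-i}},\qquad w_i:=M/r_i\qquad(i=1,\ldots,d).$$
Take $d$ independent rings of $M$ states. Ring $i$ jumps forward at rate $2w_i^2$, and backward at rate $w_i^2$. Each ring has affinity $\mathcal A=M\ln2$, and $K(p)\stackrel{+}{<}2\log d$.

The mean position of ring $i$ revolves with period $\tau_i=M/w_i^2$. These periods satisfy $\tau_1=1$ and $\tau_{i+1}=1/w_i\le\tau_i/2$.

Given any initial state $(x_1,\ldots,x_d)$, successively choose $t_i\in[0,\tau_i)$ so that
$$x_i+w_i^2(t_1+\cdots+t_i)$$
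is a multiple of $M$. Let $t:=\sum_it_i<2$. Let $Y_i$ be the unwrapped position of ring $i$ at time $t$, minus that multiple. Its mean is $w_i^2\sum_{j>i}t_j\le2w_i$, and its variance is $3w_i^2t\le6w_i^2$. Hence, $\langle|Y_i|\rangle<4w_i$.

With probability at least $0.99$, we therefore have $\sum_i|Y_i|/w_i\le400d$. Since $\sum_i\log r_i=\log M-1$, the code (17) then gives
$$K(X_t)\le\sum_i\log w_i+O(d)=(d-1)\log M+O(d).$$
By counting, over $99\%$ of initial states have complexity at least $d\log M-7$. From each of them, at its scheduled time and with probability at least $0.99$,
$$D_t\ge\log\mathcal A-O(\log\log\mathcal A).$$
**The leading coefficient in Corollary 7 is therefore optimal**, and so is that of $n$ in (12). This drop starts from a typical equilibrium state.

## VI. Discussion

For the processes studied here, the recurrence allowance in (1) can be used only by violating detailed balance. In continuous time, each additional bit of scheduled drop multiplies the required housekeeping entropy production by about four. In the closed-system models of [1], detailed balance holds when the coarse-graining discards all odd variables. For those models, one bound serves for all durations, including those beyond the recurrence time. If odd variables are retained, our inequalities remain valid, but $\Sigma_t$ should no longer be read as heat.

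Time-homogeneity is essential. The maps $x\mapsto-x$ and $x\mapsto1-x$ on $\mathbb Z$ each satisfy detailed balance, yet alternating them produces a perfect counter. An external protocol must therefore be modeled as part of the system, so that its clock is counted.

We have not determined the best coefficients of the doubly logarithmic terms. Also, the joint state graph in Section V C has cycles of much larger affinity than its individual rings. We do not know whether Corollary 7 improves when all cycles of the joint graph have affinity at most $\mathcal A$.

## Appendix A: A maximal inequality

Let $F$ be a finite set with positive weights $\pi$. Call a linear operator $T$ on $\mathbb C^F$ **substochastic** if it preserves nonnegativity, $T1\le1$, and $\|Tf\|_1\le\|f\|_1$ for all $f$. Its numerical range is $\mathcal W(T):=\{(f,Tf):\|f\|_2=1\}$. We use two published results.

The first is Hopf's maximal inequality [20, §1.6]. If $V$ is substochastic, $f\ge0$, and $f^*:=\sup_{J\ge1}J^{-1}\sum_{j<J}V^jf$, then for $\alpha>0$,
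$$\pi\{f^*>\alpha\}\le\|f\|_1/\alpha. \tag{A1}$$

The second is the theorem of Crouzeix and Palencia [21], that $\mathcal W(T)$ is a complete $(1+\sqrt2)$-spectral set. Applied to a column of rational functions $\phi_i$ with no poles in $\mathcal W(T)$, it gives
$$\sum_i\|\phi_i(T)f\|_2^2\le(1+\sqrt2)^2\,\|f\|_2^2\sup_{z\in\mathcal W(T)}\sum_i|\phi_i(z)|^2. \tag{A2}$$
This extends from finite to countable families by monotone convergence.

**Lemma 8.** *Let $T$ be substochastic and $\kappa\ge1$. Suppose that*
$$|\mathrm{Im}\,z|\le\kappa(1-|z|)\quad\text{for all }z\in\mathcal W(T). \tag{A3}$$
*Then, for $0\le f\le1$ and integers $k\ge1$,*
$$\pi\Big\{\sup_{t\ge0}T^tf>2^{-k}\Big\}\stackrel{\times}{<}\kappa\,k^32^k\,\|f\|_1.$$

*Proof.* It suffices to treat the powers of $V:=T^2$, since replacing $f$ by $Tf$ then covers the odd powers of $T$. We split $V^tf$ into a part dominated by $f^*$, and a remainder that is small in $L^2$.

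Set $a:=12\kappa k$. For $t<2a$, positivity gives $V^tf\le(t+1)f^*\le3af^*$. Every other $t$ lies in a block $[h,2h)$, where $h>a$ is a power of two. For this block, let $q:=a/h$, and define
$$G(\zeta):=\frac q{1-(1-q)\zeta},\qquad E_h:=(1-G)^k(1+kG),\qquad v_t:=V^tE_h(V)f.$$
Induction on $k$ shows that
$$1-E_h=G^2\sum_{i=1}^ki(1-G)^{i-1}. \tag{A4}$$

*The dominated part.* Let $\rho:=\sqrt{1-q}$. The only pole of $G$ lies outside the circle $|\zeta|=1/\rho$. On this circle, writing $\zeta=e^{i\psi}/\rho$,
$$1-G=\rho\,\frac{\rho-e^{i\psi}}{1-\rho e^{i\psi}}.$$
Thus $|1-G|=\rho\le1$ there, while the mean of $|G|^2$ over the circle is $q^2/(1-\rho^2)=q$. By (A4) and Cauchy's formula, the coefficient of $\zeta^j$ in $1-E_h$ has modulus at most $k^2q\rho^j$. Summation by parts now yields
$$\begin{aligned}|V^tf-v_t|&\le k^2q\sum_{j\ge0}\rho^jV^{t+j}f\\&\le k^2q(1-\rho)\sum_{J\ge0}\rho^J(t+J+1)f^*\\&=k^2q\Big(t+\frac1{1-\rho}\Big)f^*\le3ak^2f^*.\end{aligned} \tag{A5}$$
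The last step uses $qt\le2a$ and $q/(1-\rho)\le2\le a$.

*The remainder.* Let $v^*$ be the supremum of $|v_t|$ over all blocks. Within a block, the maximum of $|v_t|^2$ is at most its average plus its total variation. Also,
$$\big||v_{t+1}|^2-|v_t|^2\big|\le\frac\kappa{2h}\big(|v_t|^2+|v_{t+1}|^2\big)+\frac h\kappa|v_{t+1}-v_t|^2.$$
Hence, pointwise on $F$,
$$(v^*)^2\le\sum_h\sum_{t=h}^{2h-1}\Big(\frac{2\kappa}h\big|V^tE_h(V)f\big|^2+\frac h\kappa\big|V^t(1-V)E_h(V)f\big|^2\Big). \tag{A6}$$

To apply (A2), we bound the corresponding scalar sum. Let $z\in\mathcal W(T)$, $\zeta:=z^2$, and $r:=1-|\zeta|$. By (A3), $|z|\le1$ and
$$|1-\zeta|=\big|1-|z|^2+z(\bar z-z)\big|\le r+2|\mathrm{Im}\,z|\le3\kappa r.$$
Put $y:=hr$. Since $|1-(1-q)\zeta|\ge q$, we have $|G|\le1$ and $|1-G|\le|1-\zeta|/q\le y/(4k)$. Therefore,
$$|E_h(\zeta)|^2\le(k+1)^2\,16^{-k}(y/k)^{2k}\le4^{-k}y^2e^y.$$
Here, we used $k+1\le2^k$. We also used that $(y/k)^{2k}$ is at most $y^2$ when $y\le1$, and at most $e^{2y/e}\le e^y$ always.

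Since $|\zeta|^{2t}\le e^{-2y}$ for $t\ge h$, the block $[h,2h)$ contributes at most
$$\kappa\,4^{-k}\,y^2(2+9y^2)e^{-y}$$
to the scalar sum. The value of $y$ doubles from each block to the next, so the total is at most an absolute constant times $\kappa4^{-k}$. By (A2) and (A6),
$$\|v^*\|_2^2\stackrel{\times}{<}\kappa4^{-k}\|f\|_2^2\le\kappa4^{-k}\|f\|_1.$$

*Conclusion.* We have shown that $\sup_tV^tf\le3ak^2f^*+v^*$. By (A1), the first term exceeds $2^{-k-1}$ on a set of measure at most $72\kappa k^32^k\|f\|_1$. By Chebyshev's inequality, the second does so on a set of measure at most a constant times $\kappa\|f\|_1$. ∎

## Appendix B: Discounted dynamics

It remains to verify (A3) for the discounted process. Define the stationary flux and its unbalanced part by
$$\Phi(x,y):=\pi(x)R(y,x),\qquad C(x,y):=\big(\Phi(x,y)-\Phi(y,x)\big)_+.$$
By (3), both marginals of $\Phi$ equal $\pi\lambda$. By (5), $\sum_yC(x,y)^2/\Phi(x,y)=\pi(x)\eta(x)$, omitting terms with $\Phi=0$.

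Below, $f$ is finitely supported, $f_x:=f(x)$, and unlabeled sums run over all pairs $(x,y)\in\mathcal X^2$. They converge absolutely. Since $\Phi-C$ is symmetric,
$$\mathrm{Im}\sum\Phi\,\bar f_xf_y=\mathrm{Im}\sum C\,\bar f_xf_y. \tag{B1}$$
For any function $g(x,y)$, the Cauchy–Schwarz inequality gives
$$\sum C\,|f_x|\,|g|\le(f,\eta f)^{1/2}\Big(\sum\Phi\,|g|^2\Big)^{1/2}. \tag{B2}$$

Fix a finite set $F\subset\mathcal X$, and extend functions on $F$ by zero. For $x\in F$, define in discrete and continuous time, respectively,
$$T_Ff(x):=\Big(1-\frac{\eta(x)}m\Big)\sum_yR(y,x)f(y),\qquad L_Ff(x):=Lf(x)-\frac{\eta(x)}mf(x).$$
By (3), $T_F$ is substochastic, and so is $I+\tau L_F$ for all small $\tau>0$. By the Feynman–Kac formula, $T_F^tf(x)$ and $e^{tL_F}f(x)$ are each given by
$$\big\langle W_t^m\,f(X_t)\,\mathbf 1\{X_s\in F\text{ for all }s\le t\}\big\rangle_x. \tag{B3}$$

**Lemma 9.** *Let $2\le m<\infty$. In discrete time, $T_F$ satisfies (A3) with $\kappa=16m^\gamma$. In continuous time, every $w\in\mathcal W(L_F)$ satisfies $|\mathrm{Im}\,w|\le-\sqrt{m/2}\;\mathrm{Re}\,w$.*

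*Proof.* Let $\|f\|_2=1$. In continuous time, put $w:=(f,L_Ff)$ and $\mathcal E:=\sum\Phi\,|f_y-f_x|^2$. Since the marginals of $\Phi$ agree,
$$-\mathrm{Re}\,w=\frac{\mathcal E}2+\frac{(f,\eta f)}m.$$
By (B1), $\mathrm{Im}\,w=\mathrm{Im}\sum C\,\bar f_x(f_y-f_x)$. By (B2), its modulus is at most $\sqrt{(f,\eta f)\,\mathcal E}$. The inequality of arithmetic and geometric means gives the claim.

In discrete time, write $z:=(f,T_Ff)=|z|\omega$ with $|\omega|=1$. Put
$$\varepsilon:=1-|z|,\qquad g:=f_y-\omega f_x,\qquad u_x:=\eta(x)/m\le1/2.$$
Expanding $|g|^2$, and using that both marginals of $\Phi$ equal $\pi$,
$$2\varepsilon=\sum\Phi\,(1-u_x)|g|^2+\sum\Phi\,u_x\big(|f_x|^2+|f_y|^2\big).$$
It follows that $\varepsilon\ge0$, and that
$$\sum\Phi\,|g|^2\le4\varepsilon,\qquad(f,\eta f)\le2m\varepsilon,\qquad\Big|z-\sum\Phi\,\bar f_xf_y\Big|\le\varepsilon.$$
Let $\mu:=\sum C\,|f_x|^2$. Substituting $f_y=\omega f_x+g$ into the right-hand side of (B1), and applying (B2), we obtain
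$$\big||z|-\mu\big|\cdot|\mathrm{Im}\,\omega|\le(1+\sqrt{8m})\,\varepsilon. \tag{B4}$$

There are three cases.

1. If $\varepsilon>1/4$, then $|\mathrm{Im}\,z|\le1<4\varepsilon$.
2. If $\varepsilon\le1/4$ and $\mu\le1/2$, then (B4) gives $|\mathrm{Im}\,z|\le4(1+\sqrt{8m})\varepsilon\le16\sqrt m\,\varepsilon$.
3. If $\mu>1/2$, then the chain is not lazy, because $C$ vanishes on the diagonal. So $\gamma=1$. Applying (B2) with $f_x$ in place of $g$ gives $\mu\le\sqrt{2m\varepsilon}$. Hence, $|\mathrm{Im}\,z|\le1<8m\varepsilon$.

In each case, (A3) holds with $\kappa=16m^\gamma$. ∎

*Proof of Theorem 2.* Take $f:=\mathbf 1_{A\cap F}$. Let $B^F$ be the set of $x\in F$ at which (B3) exceeds $2^{-k}$ for some $t$. As $F$ increases to $\mathcal X$, nonexplosion and monotone convergence imply that $B^F$ increases to $B_{m,k}(A)$. So it suffices to bound $\pi(B^F)$ uniformly in $F$. In discrete time, Lemmas 8 and 9 do this directly.

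In continuous time, every $w\in\mathcal W(L_F)$ satisfies $|\mathrm{Im}\,w|\le-\sigma\,\mathrm{Re}\,w$ for some $\sigma\ge1$. For finite $m$, Lemma 9 gives $\sigma=\sqrt{m/2}$. For $m=\infty$, (4) gives $\sigma=1+\chi$. In particular, $|w|^2\le\|L_F\|(1+\sigma)|\mathrm{Re}\,w|$.

Let $\tau>0$ satisfy $\tau\|L_F\|(1+\sigma)\le1$, and put $z:=1+\tau w$. Then
$$1-|z|\ge\frac{1-|z|^2}2=\tau|\mathrm{Re}\,w|-\frac{\tau^2|w|^2}2\ge\frac{\tau|\mathrm{Re}\,w|}2\ge\frac{|\mathrm{Im}\,z|}{2\sigma}.$$
Thus, for all small $\tau$, Lemma 8 applies to $I+\tau L_F$ with $\kappa=2\sigma$.

For each $t$, $(I+\tau L_F)^{\lfloor t/\tau\rfloor}\to e^{tL_F}$ as $\tau\to0$. Since $B^F$ is finite, a single small $\tau$ gives $\sup_j(I+\tau L_F)^jf>2^{-k}$ on all of $B^F$. Therefore,
$$\pi(B^F)\stackrel{\times}{<}\sigma\,k^32^k\,\pi(A),$$
which proves (8) and (9). ∎
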